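# Minimal Update Frequency in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely a learner may look at its data when it controls an unknown linear system with quadratic costs and Gaussian noise. Between two looks the learner runs a linear controller, and its performance is measured by the expected regret. The answer is given by an explicit critical ratio $\Lambda_\star$ of the system.

(i) Regret $O(T^\alpha)$ requires $(1-\alpha-o(1))\log T/\log\Lambda_\star$ batches. This number suffices, down to the optimal regret $\sqrt T$ or $\log T$.

(ii) On a geometric schedule with ratio below $\Lambda_\star$, the optimal regret order is achievable. Above $\Lambda_\star$, every algorithm has linear regret at the system or exponential regret on a set of systems of positive measure.

(iii) In every dimension $\Lambda_\star>3/2$, and $3/2$ cannot be improved.

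Epochs can therefore always grow by the factor $3/2$. The doubling trick already fails for a scalar integrator with unit costs, even when a stabilizer is known. When $A$ is unknown, the lower bounds cover all time-varying linear controllers with memory. They rest on a result proved by potential theory: a linear controller that is nearly optimal for one plant inherits the instabilities of the optimal gain on almost all other plants.

## 1 Introduction

In the online Linear Quadratic Regulator (LQR) problem, a learner controls $x_{t+1}=Ax_t+Bu_t+\eta_t$ without knowing $A$, $B$, or both. The optimal regret is of order $\sqrt T$ when both are unknown. It is of order $\log T$ when $B$ is known, or when $A$ is known and the optimal gain has full row rank.

Most algorithms fix their controller over epochs of doubling length and have guarantees in high probability. Jedra and Proutiere [JP21] obtained guarantees in expectation, for any update times satisfying $t_{k+1}\le Ct_k$. Their algorithm still inspects the state at every step, to decide whether to call a known stabilizer. This leaves open how much attention a learning controller needs.

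For bandits, $O(\log\log T)$ looks at the data suffice. For LQR in high probability, two batches give regret $\widetilde O(\sqrt T)$: explore, then commit. In expectation the answer is different, for the following heuristic reason. A loop with an unstable pole $\lambda$ can appear stable for $t$ steps, with probability up to about $\lambda^{-t}$. If it is then left alone for $n$ steps, it costs $\lambda^{2n}$. The product is harmless when $n\le t/2$.

**Contributions.** We turn this balance into an exact result. Let $M$ be the optimal closed-loop matrix and $\Sigma$ its stationary state covariance. Let $M'$ range over the unstable loops that the same gain produces on the other candidate systems. Define

$$\Lambda_\star=1+\inf_{M'}\frac{\operatorname{tr}\big((M'-M)\Sigma(M'-M)^\top\big)}{4\log\rho(M')}.$$

- (i) We give a batched algorithm whose expected regret has the optimal order in the three scenarios of [JP21]. It performs no test inside a batch, and its batches grow at the ratio $\Lambda_\star$.
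- (ii) We prove a matching lower bound on the number of batches, including the leading constant. Batch lengths may depend on the data and on the horizon.
- (iii) We show that $3/2$ is the largest ratio that works for all systems.

Informally, $N$ batches allow expected regret $T\Lambda_\star^{-N}$ and no less, until the optimal order is reached.

## 2 Related Work

Regret of order $\sqrt T$ was obtained in [AS11, MTR19, SF20], with a matching lower bound in [SF20]. Polylogarithmic and logarithmic bounds under partial knowledge are due to [CCK20, JP21]. Liu [Liu26a, Liu26b] has since classified the minimax rates for structured models. None of these results bounds the number of batches from below.

The epoch-based algorithms of [DMM+18, SF20] are batched in our sense, and their guarantees hold in high probability. The bounds in expectation of [CCK20, JP21] rely on a test at every step, as does the almost sure bound of [LM23]. The logarithmic bound of [Liu26a] uses doubling epochs on a neighbourhood where all candidate gains stabilize all candidate plants. There $\Lambda_\star=\infty$. Han, Kostina and Hassibi [HKH26] study a different resource, the number of transmitted bits.

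Batch complexity is doubly logarithmic in the horizon for bandits [PRCS16, GHRZ19] and tabular reinforcement learning [ZJZJ22]. See [WZG21] for linear Markov decision processes, and for the distinction between batching and rare switching under continuous monitoring. Costs are bounded in these models, so the effect studied here does not occur.

We borrow three ideas. The balance between an error exponent and $2\log|\lambda|$ underlies the anytime capacity of Sahai and Mitter [SM06]. Our change of measure follows Lai and Robbins [LR85]. Our certificate uses the method of mixtures [APS11]. Section 6 should be compared with [KPT85], where periodic linear controllers stabilize finite families of plants simultaneously. Such controllers are the reason why a two-point argument is not enough here.

## 3 Preliminaries and Assumptions

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, $\rho$ for the spectral radius, and $|\Delta|_V^2=\operatorname{tr}(\Delta V\Delta^\top)$. Positive constants $C,c$ may depend on the problem and may change from line to line.

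**The LQR problem.** Let $x_0=0$, $\theta=[A\ B]$ and $z_t=(x_t,u_t)\in\mathbb R^{d_x+d_u}$, so that $x_{t+1}=\theta z_t+\eta_t$. Let $P$ be the Riccati solution and $K$ the optimal gain of $\theta$. Set

$$M=A+BK,\qquad \Sigma=\sum_{i\ge0}M^i(M^i)^\top,\qquad \Gamma=\begin{bmatrix}I\\K\end{bmatrix}\Sigma\begin{bmatrix}I\\K\end{bmatrix}^\top .$$

For a second system $\theta'=[A'\ B']$, set

$$M'=A'+B'K,\qquad D(\theta')=\tfrac12|M'-M|_\Sigma^2=\tfrac12|\theta'-\theta|_\Gamma^2 .$$

Thus $D(\theta')$ is the Kullback–Leibler divergence per step between the two systems under the gain $K$.

**Regret.** Define

$$R_T(\theta)=\mathbb E_\theta\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)-T\operatorname{tr}P,\qquad G_T=\mathbb E_\theta\sum_{t<T}|\delta_t|^2,\qquad \delta_t=u_t-Kx_t .$$

For every algorithm,

$$R_T\le CG_T,\qquad G_T\le C(R_T+C).\tag{1}$$

Indeed, the Bellman identity gives $R_T=\mathbb E\sum_{t<T}\delta_t^\top(R+B^\top PB)\delta_t-\mathbb E\,x_T^\top Px_T$. The Riccati iteration converges geometrically, so $R_{T-1}\ge-C$. The last expected stage cost is therefore at most $R_T+C$, and $\mathbb E|x_T|^2\le C(R_T+C)$.

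**Batched algorithms.** Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and an independent random seed. A *batched algorithm* chooses times $0=t_0<t_1<\cdots$ and plays

$$u_t=\sum_{i=t_k}^{t}F_{t,i}\,x_i+v_t\qquad(t_k\le t<t_{k+1}).\tag{2}$$

The time $t_{k+1}$, the matrices $F_{t,i}$ and the vectors $v_t$ are $\mathcal F_{t_k}$-measurable. Exploration noise is included in $v_t$. The algorithm is *static* if $u_t=F_kx_t+v_t$. The number of batches is $N_T=\#\{k:t_k<T\}$.

**Assumptions.** (i) The $\eta_t$ are i.i.d. $\mathcal N(0,I)$, and $Q,R\succ0$. (ii) The system lies in a known, relatively open subset $\Theta$ of an affine space $\mathcal S$. (iii) A known gain $K_\circ$ stabilizes every system in $\Theta$.

We call $\Theta$ *maximal* if it contains every system of $\mathcal S$ stabilized by $K_\circ$. The scenarios of [JP21] are the maximal classes in which nothing is fixed (Scenario I), $B$ is fixed, or $A$ is fixed. In the first two, $A$ is *unrestricted*: $\mathcal S$ is invariant under all translations of $A$.

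We call $\theta$ *identifiable* if $\theta'\mapsto M'$ is injective on $\mathcal S$. This always holds when $B$ is known. When $A$ is known, it holds exactly when $K$ has full row rank.

**The critical ratio.** With $\inf\emptyset=\infty$,

$$\Lambda_\star(\theta)=1+\inf\Big\{\frac{D(\theta')}{2\log\rho(M')}:\ \theta'\in\Theta,\ \rho(M')>1\Big\}.\tag{3}$$

## 4 The BCE Algorithm

Batched Certainty Equivalence (BCE) is a static algorithm. It runs its current gain for as long as the evidence against every other system outweighs the growth that this system would produce.

**Estimation.** At an update time $t=t_k$, let $\tilde\theta_k$ be the least squares estimate over $\mathcal S$ from the last batch, with ties broken by minimal norm. Let $F_k$ be its optimal gain. The evidence against $\theta'$ uses all the data:

$$V_t=I+\sum_{i<t}z_iz_i^\top,\qquad \hat\theta_t=\Big(\sum_{i<t}x_{i+1}z_i^\top\Big)V_t^{-1},\qquad U_t(\theta')=\tfrac12|\theta'-\hat\theta_t|^2_{V_t}.$$

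**Certified lengths.** Write $\mathcal G_n(X)=\sum_{i=0}^n\|X^i\|^2$. A length $n$ is *certified* at $t=t_k$ if $\tilde\theta_k$ is stabilizable, $\|F_k\|\le t$,

$$|x_t|^2+\sum_{i<t}|z_i|^2\le t^6,\tag{4}$$

and every $\theta'\in\Theta$ with $|\theta'|<\log t$ and $|\theta'-\tilde\theta_k|>t^{-1/8}$ satisfies

$$\log\mathcal G_n(A'+B'F_k)\le U_t(\theta')-\log^2t.\tag{5}$$

**Input perturbations.** The vectors $\nu_i$ below are i.i.d. $\mathcal N(0,I)$. The dither can be switched off when the system is identifiable.

> **Algorithm 1: BCE$(s,\Lambda_1,\Lambda_2)$**
>
> **Input:** $Q,R,K_\circ,\Theta$, an integer $s\ge3$, ratios $1<\Lambda_1\le\Lambda_2<\infty$, dither on or off.
>
> Set $t_1=s$ and $\sigma_0^2=\log s$. Play the fallback batch $u_i=K_\circ x_i+\sigma_0\nu_i$ for $i<s$.
>
> **For** $k\ge1$, at time $t=t_k$:
>
> - *Certified batch.* If $t'-t$ is certified for some integer $t'\in[\lceil\Lambda_1t\rceil,\lceil\Lambda_2t\rceil]$, let $t_{k+1}$ be the largest such $t'$. Play $u_i=F_kx_i+\sigma_k\nu_i$, with $\sigma_k^2=t^{-1/2}$ if the dither is on and $\sigma_k=0$ otherwise.
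> - *Fallback batch.* Otherwise, set $t_{k+1}=\lceil\Lambda_1t\rceil$ and $\sigma_k^2=\log t_{k+1}$. Play $u_i=K_\circ x_i+\sigma_k\nu_i$.

When $\Lambda_1=\Lambda_2$, the schedule is fixed in advance. When $s=3$, the algorithm is anytime.

## 5 Regret Guarantees

### 5.1 Upper and lower bounds

**Theorem 1 (Achievability).** *For every $\theta\in\Theta$ and $T\ge s$, BCE satisfies $R_T(\theta)\le CT\log T$. If $\Lambda_1<\Lambda_\star(\theta)$, then*

$$R_T(\theta)\le\begin{cases}C(s\log s+\sqrt T)&\text{with the dither on,}\\ C(s\log s+\log T)&\text{with the dither off and }\theta\text{ identifiable.}\end{cases}$$

*In both cases, for every $\Lambda\in[\Lambda_1,\Lambda_2]$ with $\Lambda<\Lambda_\star(\theta)$,*

$$\mathbb E_\theta N_T\le\frac{\log(T/s)}{\log\Lambda}+C .$$

*The constants do not depend on $s$ or $T$.*

In the lower bound, the algorithm $\pi_T$ may depend on the horizon. We call the family $(\pi_T)$ *safe* if, at each $\theta'\in\Theta$, its expected regret grows at most polynomially in $T$. Playing $K_\circ$ forever is safe, and so is BCE with $s\le T$.

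**Theorem 2 (Lower bounds).** *Let $(\pi_T)$ be batched algorithms, assumed static unless $A$ is unrestricted. Let $\theta\in\Theta$ with $\Lambda_\star=\Lambda_\star(\theta)<\infty$.*

*(i) If $(\pi_T)$ is safe and $R_T(\theta)=O(T^\alpha)$ with $0<\alpha<1$, then for every $\varepsilon>0$,*

$$\mathbb P_\theta\Big(N_T\ge(1-\alpha-\varepsilon)\frac{\log T}{\log\Lambda_\star}\Big)\to1 .$$

*(ii) If in addition $\pi_T$ does not depend on $T$, then $1-\alpha$ can be replaced by $1$.*

*(iii) Suppose all $\pi_T$ use one deterministic schedule whose ratios $t_{k+1}/t_k$ have a finite limit larger than $\Lambda_\star$. Then either $\liminf_T R_T(\theta)/T>0$, or, for some $c>0$, $\limsup_T e^{-cT}R_T(\theta')=\infty$ for almost every $\theta'$ in a nonempty open subset of $\Theta$.*

The two theorems match. Take $\Lambda_1=3/2$, which Theorem 3 permits, and $s=\max(3,\lceil T^\alpha/\log T\rceil)$. Here $\alpha\ge1/2$ in general, and any $\alpha>0$ is allowed at identifiable systems. At every $\theta$ with $\Lambda_\star(\theta)\le\Lambda_2$, BCE then has regret $O(T^\alpha)$ and uses $(1-\alpha+o(1))\log T/\log\Lambda_\star$ batches. With $s=3$ it has regret $O(\sqrt T)$ or $O(\log T)$ and matches (ii).

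For $0\le\mu<1$, put

$$\varphi(\mu)=\min_{\lambda>1}\frac{(\lambda-\mu)^2}{4(1-\mu^2)\log\lambda}.$$

**Theorem 3 (Value of the critical ratio).**

*(i) For every $\Theta$ and $\theta\in\Theta$, $\Lambda_\star(\theta)>3/2$.*

*(ii) In Scenario I with $K\ne K_\circ$, the infimum in (3) may be taken over all real matrices $M'$ with $\rho(M')>1$. In particular it is finite. If $M$ has a real eigenvalue $\mu$, then $\Lambda_\star\le1+\varphi(|\mu|)$, with equality when $d_x=1$. This bound is at most $1+e/2$, is below $2$ when $|\mu|\ge0.3$, and tends to $3/2$ as $|\mu|\to1$.*

*(iii) In each of the three scenarios, the infimum of $\Lambda_\star$ over problem instances is $3/2$.*

**Corollary 1.** *On the fixed schedule $t_{k+1}=\lceil3t_k/2\rceil$, an anytime static algorithm has expected regret $O(\sqrt T)$ at every system stabilized by $K_\circ$. With the dither off, it has expected regret $O(\log T)$ at every identifiable system. Neither statement holds for any larger ratio.*

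For example, take $A=B=Q=R=1$ and $K_\circ=-1$, so that $M=(3-\sqrt5)/2$. Letting $A'\uparrow2$ with $B'=1$ gives $\Lambda_\star<1.91$. Hence no safe batched algorithm on the doubling schedule has sublinear expected regret at this system, whether or not it knows $B$.

### 5.2 Sketch of the analysis

**Step 1. A long batch is too risky.** An algorithm with small regret at $\theta$ gathers evidence against $\theta'$ at rate $D(\theta')$. What it does at time $t$ under $\theta$, it therefore also does under $\theta'$ with probability about $e^{-tD(\theta')}$. A batch of length $n$ then contributes about $e^{-tD(\theta')}\rho(M')^{2n}$ to the expected cost. See Appendix B.

**Step 2. The certificate pays for that risk.** Under the true system, $e^{U_t(\theta)}$ has polynomially bounded expectation on the event (4). Condition (5) therefore makes the total expected cost of inaccurate gains finite. Conversely, $U_t(\theta')$ is typically at least about $tD(\theta')$, so lengths close to $(\Lambda_\star-1)t$ are certified. See Appendix C.

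**Step 3. Instability produces evidence.** We show that $2D(\theta')\ge\rho(M')^2-1$ in every dimension. This gives the constant $3/2$. See Appendix A.

## 6 Linear Controllers Cannot Act as Safeguards

Step 1 needs the growth $\rho(M')^{2n}$ for every nearly optimal controller of the form (2). A time-varying controller could insert rare corrections aimed at $\theta'$, at negligible average cost under $\theta$. We show that this cannot succeed on a set of systems of positive volume.

**Theorem 4.** *Assume that $A$ is unrestricted, or consider only static controllers. Let $\theta,\theta^\dagger\in\Theta$ and $1<r<\rho(A^\dagger+B^\dagger K)$. Let $\mathcal O\subset\Theta$ be a sufficiently small cube centred at $\theta^\dagger$, and let $E\subset\mathcal O$ have positive volume. There are $\varepsilon>0$ and $n_0$ such that, for all $n\ge n_0$, all initial states and all controllers (2) on $[0,n)$ with deterministic coefficients,*

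$$\mathbb E_\theta\sum_{t<n}|\delta_t|^2\le\varepsilon n\quad\Longrightarrow\quad\frac1{\operatorname{vol}E}\int_E\mathbb E_{\theta'}|z_{n-1}|^2\,d\theta'\ge r^{2n}.$$

**Proof.** For a static gain $F$, the hypothesis gives $(n-1)|F-K|^2\le\varepsilon n$. For small $\mathcal O$ and $\varepsilon$, we get $\rho(A'+B'F)\ge r'$ on $\mathcal O$ for a fixed $r'>r$. The response to $\eta_0$ then gives $\mathbb E_{\theta'}|x_{n-1}|^2\ge(r')^{2(n-2)}$, which suffices.

Now let $A$ be unrestricted. After increasing $r$ slightly, $A^\dagger+B^\dagger K$ has $j\ge1$ eigenvalues of modulus above $r$ and $d_x-j$ of modulus below $r$. Let $\mathcal U$ be the open set of $\theta'$ in the complexification of $\mathcal S$ for which $M'$ has the same counts.

The set $\mathcal U$ is connected. Indeed, $(M',B')$ are affine coordinates, and the admissible $M'$ are the unitary conjugates of a connected set of triangular matrices. The function

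$$h(\theta')=\sum_{|\lambda_i(M')|>r}\log|\lambda_i(M')|$$

is the log-modulus of a nonvanishing holomorphic function on $\mathcal U$, so it is pluriharmonic.

Choose $\mathcal O$ small enough that $h\ge j\log r+2\gamma$ on it, for some $\gamma>0$. In coordinates where $\mathcal O=[-1,1]^p$, we also require the closed polydisc of radius $2$ to lie in $\mathcal U$. If the theorem fails for $E$, there is a sequence of controllers violating it with $n\to\infty$ and $\varepsilon\to0$. We work along this sequence.

**Step 1. A polynomial that measures growth.** The initial state and the offsets $v_t$ only affect means, so we omit them. Stack $x=(x_1,\dots,x_n)$, $\eta=(\eta_0,\dots,\eta_{n-1})$ and $\delta=(\delta_1,\dots,\delta_{n-1},0)$. Then $\delta=Hx$ for a block lower triangular matrix $H$ that does not depend on the plant.

Let $S$ be the block down-shift, and let small matrices act blockwise. Under $\theta'$ we have $[I-S(M'+B'H)]x=\eta$. Put

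$$\Psi=[I-S(M+BH)]^{-1},\qquad L(\theta')=[I-S(M'+B'H)]\Psi .$$

By hypothesis $|H\Psi|^2=o(n)$. Since $\Psi=(I-SM)^{-1}(I+SBH\Psi)$,

$$\big|L(\theta')-(I-SM')(I-SM)^{-1}\big|=o(\sqrt n)\tag{6}$$

locally uniformly in $\theta'$. The matrix $L$ is unit lower triangular and affine in $\theta'$. The $(n,1)$ block $X_n(\theta')$ of its inverse is therefore a polynomial in $\theta'$.

For real $\theta'$, the last block of $L^{-1}\eta=\Psi^{-1}x$ is $(\theta'-\theta)z_{n-1}+\eta_{n-1}$. Hence

$$|X_n(\theta')|^2\le|\theta'-\theta|^2\,\mathbb E_{\theta'}|z_{n-1}|^2.\tag{7}$$

By Schur's theorem, there is $W\in\mathbb C^{d_x\times j}$ with $W^*W=I$ and $W^*M=M_WW^*$ for some $M_W$. Define the plurisubharmonic functions

$$f_n=\tfrac1n\log|\det(W^*X_nW)|-h\quad\text{on }\mathcal U .$$

**Step 2. We have $f_n\le o(1)$ uniformly on compact sets.** Let $L_r$ be $L$ with its $(i,l)$ block multiplied by $r^{-(i-l)}$. This is a conjugation. It replaces $S$ by $S/r$ and $X_n$ by $r^{-(n-1)}X_n$, and it does not increase the error in (6).

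Consequently $L_r$ is within Frobenius distance $o(\sqrt n)$ of the block circulant matrix with symbol

$$\Phi(\omega)=(I-e^{i\omega}M'/r)(I-e^{i\omega}M/r)^{-1}.$$

Here we use that the Fourier coefficients of $\Phi$ decay geometrically, so its Toeplitz and circulant matrices differ by $O(1)$.

The determinant of $r^{-(n-1)}W^*X_nW$ is at most, in modulus, the product of the $j$ largest singular values of $L_r^{-1}$. Since $\det L_r=1$, this equals the product of all but the $j$ smallest singular values of $L_r$. For any $\tau>0$, it is thus at most $\tau^{-j}\prod_l(\sigma_l(L_r)+\tau)$.

By Mirsky's inequality [Bha97], the singular values of $L_r$ and of the circulant matrix differ by $o(\sqrt n)$ in $\ell_2$, hence by $o(n)$ in $\ell_1$. The map $\sigma\mapsto\log(\sigma+\tau)$ is Lipschitz, so

$$\tfrac1n\log|\det(W^*X_nW)|\le j\log r+\frac1{2\pi}\int_0^{2\pi}\sum_l\log\big(\sigma_l(\Phi(\omega))+\tau\big)\,d\omega+o(1).$$

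On $\mathcal U$ the symbol is invertible. As $\tau\downarrow0$, the integral term therefore converges locally uniformly to the mean of $\log|\det\Phi|$. By Jensen's formula this mean is $h-j\log r$, which proves the claim.

**Step 3. The bound is attained.** Consider $\theta_\zeta=[A+\zeta WW^*\ \ B]$ for $\zeta\in\mathbb C$. The eigenvalues of $M'=M+\zeta WW^*$ are the eigenvalues of $M_W$ shifted by $\zeta$, together with the remaining eigenvalues of $M$. The circle $|\zeta|=r+1$ therefore lies in $\mathcal U$, and the mean of $h$ on it is $j\log(r+1)$.

Here $L=I-\zeta SWW^*\Psi$. The matrix $SWW^*\Psi$ is strictly block lower triangular, with subdiagonal blocks $WW^*$. Thus $X_n=\zeta^{n-1}WW^*$ plus terms of lower degree, and $\det(W^*X_nW)$ is monic of degree $j(n-1)$, whatever the controller. By Jensen's formula, the mean of $f_n$ on the circle is at least $-j\log(r+1)/n$.

We now use [Hör90, Theorem 4.1.9]. It states that subharmonic functions on a connected open set, locally uniformly bounded above, either tend to $-\infty$ locally uniformly or have a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $f$. Along that subsequence, $\limsup_n\sup_{\mathcal K}f_n\le\sup_{\mathcal K}f$ for every compact $\mathcal K$.

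In our case $f\le0$ by Step 2, and $f$ reaches $0$ on the circle. By the maximum principle, $f\equiv0$. So $f_n\to0$ in $L^1_{\rm loc}(\mathcal U)$ along a subsequence.

**Step 4. Return to real systems.** By Markov's inequality and (7), $|X_n|\le Cr^n$ on a set $E_n\subset E$ with at least half the volume of $E$. For large $n$, $f_n\le-\gamma$ on $E_n$.

Consider the upper half of the disc of radius $2$. Its harmonic measure, seen from points near $i$, dominates $c$ times Lebesgue measure on $[-1,1]$. Apply subharmonicity in each of the $p$ coordinates, and use Step 2 outside $E_n$. On a fixed neighbourhood of $(i,\dots,i)$ this gives

$$f_n\le o(1)-\gamma c^p\operatorname{vol}(E)/2 .$$

This contradicts Step 3. ∎

**Remark.** Theorem 4 is false for time-varying controllers when $A$ is known. Let $A$ be stable and play $u_t=K\hat x_t$, where $\hat x_{t+1}=A\hat x_t+x_{t+1}-Ax_t$ and $\hat x$ is reset to zero every $\ell$ steps. At $\theta$, each reset adds $O(1)$ to $G_n$. Yet the second moments stay bounded for every $B'$.

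## 7 Conclusion

Under expected regret, the rate at which a learning controller can reduce its attention is set by the ratio (3) between evidence and instability. A test at every step, such as the hysteresis switch of [JP21], is unnecessary on schedules of ratio $3/2$. On the doubling schedule, some nonlinear safeguard is necessary already for scalar systems.

Our results assume Gaussian noise, and we have not tracked the dimension in the regret constants. The certificate (5) is a nonconvex condition, for which we claim no efficient implementation. Two cases remain open: schedules with ratio exactly $\Lambda_\star$, and time-varying controllers when $A$ is known.

## References

- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- [AS11] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
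- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [CCK20] A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. arXiv:2002.08095.
- [DMM+18] S. Dean, H. Mania, N. Matni, B. Recht, S. Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. arXiv:1805.09388.
- [GHRZ19] Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
- [HKH26] B. Han, V. Kostina, B. Hassibi. Quantized online LQR. arXiv:2604.11930.
- [Hör90] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer, 1990.
- [JP21] Y. Jedra, A. Proutiere. Minimal expected regret in linear quadratic control. arXiv:2109.14429.
- [KPT85] P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. IEEE Trans. Automatic Control, 1985.
- [Liu26a] Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.
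- [Liu26b] Z. Liu. Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.
- [LM23] Y. Lu, Y. Mo. Almost surely $\sqrt T$ regret for adaptive LQR. arXiv:2301.05537.
- [LR85] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- [MTR19] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. arXiv:1902.07826.
- [PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- [SF20] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. arXiv:2001.09576.
- [SM06] A. Sahai, S. Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. IEEE Trans. Information Theory, 2006.
- [WZG21] T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. arXiv:2101.02195.
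- [ZJZJ22] Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.

## Appendix A. The Critical Ratio: Proof of Theorem 3

**(i)** Let $N=M'-M$ and $M'v=\lambda v$, with $v\neq0$ and $|\lambda|=\rho(M')=\rho>1$. Then $w=Nv=(\lambda I-M)v$ is nonzero, and

$$w=N(\lambda I-M)^{-1}w=\sum_{i\ge0}\lambda^{-i-1}NM^iw .$$

By Cauchy–Schwarz,

$$1\le\Big(\sum_{i\ge0}\rho^{-2i-2}\Big)\sum_{i\ge0}|NM^i|^2=\frac{2D(\theta')}{\rho^2-1}.$$

So $D/(2\log\rho)\ge D/\log(1+2D)$. The right side is increasing in $D$ and exceeds $1/2$. Since $M$ is stable and $\Sigma\succeq I$, $D$ is bounded away from zero over unstable $M'$. Hence $\Lambda_\star>3/2$.

**(ii)** Since $K\ne K_\circ$, the pair $(M',K-K_\circ)$ is observable for a dense set of matrices $M'$. For such $M'$, pole placement gives $B'$ such that $M'-B'(K-K_\circ)$ is stable. The system $[M'-B'K\ \ B']$ then lies in $\Theta$ and has loop $M'$. Continuity of the ratio in (3) gives the first claim.

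Let $w$ be a real unit left eigenvector for $\mu$. Take $M'=M+(\pm\lambda-\mu)ww^\top$, with the sign of $\mu$ and $\lambda>1$. Then $\rho(M')=\lambda$ and $2D=(\lambda-|\mu|)^2/(1-\mu^2)$. This gives the bound, and these matrices are optimal when $d_x=1$.

With $\epsilon=1-|\mu|$ and $\lambda=1+\kappa\epsilon$,

$$\varphi(|\mu|)\le\frac{(1+\kappa)^2\epsilon}{4(2-\epsilon)\log(1+\kappa\epsilon)}.$$

The right side increases with $\epsilon$. For $\kappa=\sqrt e-1$, it equals $e/2$ at $\epsilon=1$ and is below $0.98$ at $\epsilon=0.7$. For $\kappa=1$, it tends to $1/2$ as $\epsilon\to0$.

**(iii)** Take the scalar problem $A=1+\epsilon$, $B=R=1$, $Q=\epsilon^3$, $K_\circ=-1$. Up to $O(\epsilon^2)$, we have $P=2\epsilon$, $M=1-\epsilon$ and $K=-2\epsilon$.

Both $(1+3\epsilon,1)$ and $(1+\epsilon,2\epsilon)$ are stabilized by $K_\circ$, and both have $M'=1+\epsilon+O(\epsilon^2)$. The first keeps $B$ and the second keeps $A$. For both, $D/(2\log M')\to1/2$. ∎

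## Appendix B. Lower Bounds: Proof of Theorem 2

Fix $\Lambda>\Lambda_\star$. Given a horizon $T$ and a scale $s_T$, call batch $k$ *long* if

$$\min(t_{k+1},T)>\Lambda\max(t_k,s_T).$$

Let $J_T(\theta')$ be the expected total cost of $\pi_T$ at $\theta'$.

**Lemma 1.** *There are $\gamma>0$ and a cube $\mathcal O\subset\Theta$ with the following property. Suppose that, along a sequence of horizons, $s_T\to\infty$, $R_T(\theta)\le o(s_T)$, and $\mathbb P_\theta(\text{some batch is long})$ is bounded away from zero. Then $\limsup e^{-\gamma s_T}J_T(\theta')=\infty$ for almost every $\theta'\in\mathcal O$.*

**Proof.** By (3), we can choose $\theta^\dagger$, $r$ and $\mathcal O$ as in Theorem 4, and $\gamma>0$, such that

$$D(\theta')+3\gamma\le2(\Lambda-1)\log r\quad\text{on }\mathcal O.\tag{8}$$

If the conclusion fails, there are a set $E\subset\mathcal O$ of positive volume and a constant $C$ with $J_T\le Ce^{\gamma s_T}$ on $E$, for all large $T$ in the sequence. Let $\varepsilon$ be given by Theorem 4 for this $E$.

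**Step 1: (The likelihood ratio)** With $\Delta=\theta'-\theta$, the log-likelihood ratio of $\theta'$ to $\theta$ on $\mathcal F_t$ is

$$\ell_t(\theta')=\sum_{i<t}\big(\eta_i^\top\Delta z_i-\tfrac12|\Delta z_i|^2\big).$$

Let $z^\circ$ be the trajectory of the optimal controller driven by the same noise, and let $\tilde z=z-z^\circ$. Stability of $M$ and (1) give $\mathbb E_\theta\sum_{i<T}|\tilde z_i|^2\le CG_T=o(s_T)$.

By the ergodic theorem, almost surely, $\sum_{i<t}z_i^\circ z_i^{\circ\top}=t\Gamma+o(t)$ and $\sum_{i<t}\eta_iz_i^{\circ\top}=o(t)$. Doob's inequality bounds $\sum\eta_i\tilde z_i^\top$, and Cauchy–Schwarz bounds the cross terms. Together these give

$$\sup_{t\le T,\ \theta'\in\mathcal O}\frac{|\ell_t(\theta')+tD(\theta')|}{\max(t,s_T)}\to0\quad\text{in }\mathbb P_\theta\text{-probability}.\tag{9}$$

**Step 2: (The first long batch)** Let $\tau$ be the start of the first long batch. It is a stopping time, because the length of a batch is known at its start. Put $m=\max(\tau,s_T)$ and $n=\lceil(\Lambda-1)m\rceil$. The batch runs for at least $n$ steps before time $T$.

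Let $\mathcal A\in\mathcal F_\tau$ be the event that $\tau<\infty$ and

$$\mathbb E_\theta\Big[\sum_{\tau\le t<\tau+n}|\delta_t|^2\,\Big|\,\mathcal F_\tau\Big]\le\varepsilon n,\qquad \ell_\tau(\theta')\ge-(D(\theta')+\gamma)m\ \text{ for all }\theta'\in\mathcal O .$$

By Markov's inequality and (9), $\mathbb P_\theta(\mathcal A)\ge\mathbb P_\theta(\tau<\infty)-o(1)$.

**Step 3: (Change of measure)** Given $\mathcal F_\tau$, the controller of the batch has deterministic coefficients. Theorem 4 and (8) therefore give

$$\frac1{\operatorname{vol}E}\int_EJ_T\,d\theta'\ \ge\ \frac c{\operatorname{vol}E}\int_E\mathbb E_\theta\Big[1_{\mathcal A}\,e^{\ell_\tau(\theta')}\,\mathbb E_{\theta'}\big[|z_{\tau+n-1}|^2\mid\mathcal F_\tau\big]\Big]d\theta'\ \ge\ c\,\mathbb P_\theta(\mathcal A)\,e^{2\gamma s_T}.$$

This contradicts the choice of $E$. ∎

**Proof of Theorem 2.** (i) Take $\beta\in(\alpha,1)$ and $s_T=\lceil T^\beta\rceil$. By safety and Lemma 1, no batch is long with probability tending to one. In that case, the interval $(s_T,T)$ contains at least $\log(T/s_T)/\log\Lambda-1$ update times. Let $\beta\downarrow\alpha$ and $\Lambda\downarrow\Lambda_\star$.

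(ii) Fix an integer $q$. Apply the same count at the horizons $T_0=T$ and $T_{i+1}=\lceil T_i^\beta\rceil$, for $i<q$. The intervals $(T_{i+1},T_i)$ are disjoint. With probability tending to one,

$$N_T\ge(1-\beta^q)\log T/\log\Lambda-O(q).$$

Take $q$ large and $\Lambda$ close to $\Lambda_\star$.

(iii) Take $\Lambda$ between $\Lambda_\star$ and the limiting ratio. Let $s_T$ be the start of the last batch completed by time $T$. For large $T$, this batch is long and $s_T\ge cT$. If $\liminf R_T(\theta)/T\le0$, apply Lemma 1 along a subsequence attaining the lower limit. ∎

## Appendix C. Regret Analysis of BCE: Proof of Theorem 1

In this appendix, we condition only on the past trajectory and treat the $\nu_i$ as fresh noise. Constants do not depend on $s,t,T$, and $t_*$ is a sufficiently large constant.

### C.1 A mixture inequality

Let $S_{a,t}=\sum_{a\le i<t}\eta_iz_i^\top$ and $V_{a,t}=I+\sum_{a\le i<t}z_iz_i^\top$. For each fixed matrix $L$, the variable $\exp\sum_{a\le i<t}(\eta_i^\top Lz_i-\frac12|Lz_i|^2)$ has mean one. Integrating over $L\sim\mathcal N(-\Xi,I)$ gives

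$$\mathbb E\Big[\exp\Big(\tfrac12|S_{a,t}-\Xi|^2_{V_{a,t}^{-1}}\Big)(\det V_{a,t})^{-d_x/2}\Big]\le e^{|\Xi|^2/2}.\tag{10}$$

For $a=0$ and $\Xi=\theta$, the exponent is $U_t(\theta)$. On the event (4), the determinant is at most $t^C$.

### C.2 Bounds that hold at every system

Call a batch *bad* if it starts in $(0,t_*)$, or if it is certified and $|\tilde\theta_k-\theta|>t_k^{-1/8}$. Call all other batches *regular*.

**Step 1: (Bad batches)** Batches starting in $(0,t_*)$ have bounded number, length, gain and dither. They contribute $O(1)$ to all the sums below.

Suppose a bad batch of length $n$ starts at $t\ge t_*$. Then $\theta$ is among the systems tested in (5), so

$$1\le\mathcal G_n(A+BF_k)\le e^{U_t(\theta)-\log^2t}.$$

Let $Z$ be the sum of $|z_i|^2$ over the batch, plus the squared norm of its final state. By (4) and $\|F_k\|\le t$, the conditional expectation of $Z$ is at most $t^C\mathcal G_n(A+BF_k)$. By (10),

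$$\mathbb E\big[(1+Z)\,1\{\text{a bad batch starts at }t\}\big]\le t^Ce^{-\log^2t}.\tag{11}$$

Summing over $t$, the total expected value of $Z$ over all bad batches is $O(1)$.

**Step 2: (Regular batches)** The gain of a regular batch is either $K_\circ$ or within $C|\tilde\theta_k-\theta|\le Ct_k^{-1/8}$ of $K$, since the optimal gain is locally Lipschitz [MTR19]. Hence, for some $\varrho<1$ and $0\le i\le t_{k+1}-t_k$,

$$\mathbb E\big[|x_{t_k+i}|^2\mid\text{past at }t_k\big]\le C\varrho^i|x_{t_k}|^2+C(1+\sigma_k^2).\tag{12}$$

Define

$$Y_T=\mathbb E\sum_{k:\,t_k<T}|x_{t_k}|^2,\qquad W_T=\mathbb E\sum_{k:\,t_k<T}t_{k+1}\sigma_k^2 .$$

Both are finite. At the end of a regular batch starting after $t_*$, the factor $C\varrho^i$ is at most $1/2$. There are $O(\log T)$ batches before $T$. Summing (12) and using Step 1 gives

$$Y_T\le C(\log T+W_T).\tag{13}$$

For $T\ge s$ we always have $W_T\le CT\log T$. Therefore

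$$\mathbb E\Big[|x_T|^2+\sum_{i<T}|z_i|^2\Big]\le CT\log T.\tag{14}$$

This proves the first claim of Theorem 1.

### C.3 The certificate is usually granted

Assume now that the dither is on, or that $\theta$ is identifiable. Put $\omega_t=t^{-1/2}$ if the dither is on, and $\omega_t=1$ otherwise. Fix $\Lambda\in[\Lambda_1,\Lambda_2]$ with $\Lambda<\Lambda_\star$, and $\varepsilon\in(0,\frac12)$ with

$$(\Lambda-1)\Big(\frac1{\Lambda_\star-1}+\varepsilon\Big)<(1-\varepsilon)^5.\tag{15}$$

**Step 3: (A likely event)** Consider a regular batch with gain $F$, dither $\sigma$, length $n$ and end $b$, so that $n\ge cb$. Write

$$y_i=(x_i,\nu_i),\qquad z_i=Jy_i,\qquad J=\begin{bmatrix}I&0\\F&\sigma I\end{bmatrix}.$$

Let $\Pi\succeq I$ be the stationary covariance of $y_i$. Call the batch *typical* if $\sum y_iy_i^\top\succeq(1-\varepsilon)n\Pi$.

Suppose the squared norm of its initial state is at most $b^7$. Couple $y_i$ with a stationary copy driven by the same noise. After $\sqrt n$ steps, their difference is the initial difference contracted by a factor $Ce^{-c\sqrt n}$. The copy is Gaussian, with spectral density at most $C\log b$. Apply the Hanson–Wright inequality to each entry of its empirical covariance over the remaining steps. It shows that the batch is typical with conditional probability at least $1-Cb^{-10}$.

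For $t\ge s$, let $\mathcal E_t$ be the event that:

- (a) inequality (4) holds;
- (b) $U_t(\theta)\le\log^2t$, and $|S_{a,t}|_{V_{a,t}^{-1}}\le\log t$ for all $a<t$;
- (c) every batch ending in $[\varepsilon t,t]$ is regular and typical.

Use (14) and Markov's inequality for (a), and (10) for (b). For (c), use (11) and the preceding paragraph. A union bound gives

$$\mathbb P(\mathcal E_t^c)\le Ct^{-4}.\tag{16}$$

**Step 4: (Evidence)** Let $t=t_k\ge t_*$ and suppose $\mathcal E_t$ holds. For every direction $\Delta=[\Delta_A\ \Delta_B]$ of $\mathcal S$, the last batch gives

$$\sum_{\text{last batch}}|\Delta z_i|^2\ge ct|\Delta J|^2,\qquad |\Delta J|^2=|\Delta_A+\Delta_BF|^2+\sigma^2|\Delta_B|^2\ge c\,\omega_t|\Delta|^2.\tag{17}$$

When $\sigma=0$, the last inequality uses identifiability and the closeness of $F$ to $K$.

The error $\tilde\Delta=\tilde\theta_k-\theta$ satisfies the normal equation $\sum|\tilde\Delta z_i|^2=\sum\eta_i^\top\tilde\Delta z_i$ over the last batch. With (17), Cauchy–Schwarz and (b), this gives two bounds:

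$$|\tilde\Delta|^2\le\frac{C\log^2t}{t\,\omega_t},\qquad |\tilde\Delta|^2\le\frac{C}{t^2\omega_t}\Big|\sum_{\text{last batch}}\eta_iy_i^\top\Big|^2.\tag{18}$$

In particular, $\tilde\theta_k$ is stabilizable and $\|F_k-K\|\le Ct^{-1/4}\log t$.

We next compare the stationary covariance $J\Pi J^\top$ with $\Gamma$, for each batch in (c). For a certified batch, $J\Pi J^\top\succeq\Gamma-Ct^{-1/8}I$.

For a fallback batch, $J\Pi J^\top=\Gamma_\circ+\sigma^2\Gamma_\nu$, where the two terms come from the process noise and the dither. A vector $(v,w)$ lies in $\ker\Gamma_\nu$ exactly when $w=0$ and $v^\top(A+BK_\circ)^iB=0$ for all $i$. In that case $v^\top x_t$ does not depend on the inputs. So $\Gamma_\circ$ and $\Gamma$ define the same positive definite form on $\ker\Gamma_\nu$.

By compactness of the unit sphere, $\Gamma_\circ+\sigma^2\Gamma_\nu\succeq(1-\varepsilon)\Gamma$ for all large $\sigma$. This applies because $\sigma^2\ge\log(\varepsilon t)$.

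The batches in (c) cover $[\varepsilon t,t)$. Hence, uniformly over $|\theta'|<\log t$,

$$\tfrac12|\theta'-\theta|^2_{V_t}\ge(1-\varepsilon)^3\,tD(\theta')-o(t).\tag{19}$$

**Step 5: (Checking the certificate)** We show that $n=\lceil\Lambda t\rceil-t$ is certified. Only (5) remains to be checked. Let $\theta'$ be a tested system, and put $X=A'+B'F_k$.

By (18), $|\theta'-\theta|\ge\frac12t^{-1/8}$. By (17), $|\theta'-\theta|_{V_t}^2\ge ct^{1/4}$. A Schur decomposition gives $\|X^i\|\le(1+2i\|X\|)^{d_x}\max(1,\rho(X))^i$, so

$$\log\mathcal G_n(X)\le2n\log^+\rho(X)+C\log t .$$

By (b) and the triangle inequality, for large $t$,

$$U_t(\theta')-\log^2t-C\log t\ge\tfrac{1-\varepsilon}2|\theta'-\theta|_{V_t}^2 .$$

It therefore suffices to prove

$$2n\log^+\rho(X)\le\tfrac{1-\varepsilon}2|\theta'-\theta|_{V_t}^2.\tag{20}$$

This is clear if $\rho(X)\le1$, so suppose $\rho(X)>1$. We have $\|X-M'\|\le Ct^{-1/4}\log^2t$ and $M$ is stable, so $D(\theta')\ge c$. By (19), the right side of (20) is at least $(1-\varepsilon)^5tD(\theta')$.

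Elsner's inequality [Bha97, Theorem VIII.1.1] gives

$$|\rho(X)-\rho(M')|\le(\|X\|+\|M'\|)^{1-1/d_x}\|X-M'\|^{1/d_x}=o(1).$$

By the definition of $\Lambda_\star$, it follows that

$$2\log\rho(X)\le\frac{D(\theta')}{\Lambda_\star-1}+o(1)\le\Big(\frac1{\Lambda_\star-1}+\varepsilon\Big)D(\theta').$$

Together with (15), this proves (20) once $t_*$ is large.

### C.4 Number of batches and regret

Call an update $k\ge1$ *exceptional* if $t_k<t_*$ or $\mathcal E_{t_k}$ fails. By (16),

$$\mathbb E\sum_{k\text{ exceptional}}t_k^2\le C.\tag{21}$$

By Step 5, every other update starts a certified batch with $t_{k+1}\ge\Lambda t_k$. This proves the bound on $\mathbb EN_T$.

Let $\psi(T)=\sqrt T$ if the dither is on, and $\psi(T)=\log T$ otherwise. By (21), fallback batches after the first contribute $O(1)$ to $W_T$. With (13), this gives

$$W_T+Y_T\le C\big(s\log s+\psi(T)\big).$$

By Step 1 and (12),

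$$G_T\le C(1+Y_T+W_T)+C\,\mathbb E\sum_k t_k|\tilde\theta_k-\theta|^2,$$

where the sum runs over regular certified batches with $t_k<T$. Its exceptional terms contribute $O(1)$, by (21).

For the other terms, batch $k-1$ is regular and the second bound in (18) applies. Its regularity and its end $t_k$ are determined at time $t_{k-1}$. By orthogonality of martingale increments and (12),

$$\frac1{t_k\omega_{t_k}}\,\mathbb E\Big[\Big|\sum_{\text{batch }k-1}\eta_iy_i^\top\Big|^2\ \Big|\ \text{past at }t_{k-1}\Big]\le C\Big(\frac1{\omega_{t_k}}+t_k\sigma_{k-1}^2+|x_{t_{k-1}}|^2\Big).$$

The update times grow geometrically, so $\sum_{k\ge1:\,t_k<T}1/\omega_{t_k}\le C\psi(T)$. The other two terms sum to at most $C(W_T+Y_T)$ in expectation. Hence $G_T\le C(s\log s+\psi(T))$, and (1) completes the proof. ∎
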